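\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Beyond Yule's ``nonsense correlation'':\\ Student bounds for the correlation of Gaussian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1926, Yule showed that the classical sampling theory of the correlation coefficient can fail badly for time series. We show that, for Gaussian processes, it survives as an inequality. Let $\rho$ be the empirical correlation of two jointly Gaussian processes with constant means and arbitrary auto- and cross-covariances. Let $c\in(-1,1)$ be the correlation of their expected scatter matrix. We define an effective sample size $\nu$ from the first singularity of the moment generating function of the scatter matrix. If $\nu>3$, we prove that for every $x\ge0$
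\[
P\bigl(\pm(\artanh\rho-\artanh c)>x+\kappa_\nu\bigr)\le P\bigl(t_{\nu-1}>\sqrt{\nu-1}\,\sinh x\bigr),
\]
where $t_{\nu-1}$ is a Student variable and $\kappa_\nu\sim5/(2\nu)$ is explicit. For integer $\nu$, the right side is the exact tail of $\artanh\rho$ for $\nu+1$ uncorrelated IID pairs, and no shift below $1/(2\nu)$ is possible. A lower bound on $\nu$ thus gives finite-sample confidence intervals at every level. We extend the inequality, with somewhat larger losses, to partial correlations. For separable covariances the two-sided bound needs no shift, and the error is stochastically largest when $c=0$. In particular, Yule's nonsense distribution yields confidence intervals for the correlation of two correlated Wiener processes.
\end{abstract}

\section{Introduction}

How far from the truth can the empirical correlation $\rho$ of two time series be? For $n$ IID Gaussian pairs the answer is due to Fisher \cite{F15,F21}. In particular, if the two coordinates are independent, then $P(\artanh\rho>x)=G_{n-1}(x)$, where for real $\nu>1$
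\begin{equation}\label{G}
G_\nu(x):=\frac{\int_x^\infty(\cosh s)^{1-\nu}\,ds}{\int_{-\infty}^\infty(\cosh s)^{1-\nu}\,ds}
=P\bigl(t_{\nu-1}>\sqrt{\nu-1}\,\sinh x\bigr).
\end{equation}
Yule \cite{Yule} found that nothing like this holds for two independent random walks. Their empirical correlation converges in law to that of two Wiener paths \cite{Phillips}, whose variance is $.240522$ \cite{ESW}. Ernst, Rogers and Zhou \cite{ERZ} obtained higher moments from the moment generating function of the scatter matrix, and did the same for Brownian bridges, Ornstein--Uhlenbeck (OU) processes and correlated Wiener processes. They then asked whether there are other Gaussian pairs for which $\rho$ is a usable statistic, and gave a central limit theorem for independent OU processes as an example. We take up their question without fixing a model, without assuming independence, and without passing to a limit.

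Earlier work on the error of $\rho$ is of four kinds:
\begin{enumerate}
\item exact laws, most recently Pillai's density \cite{Pillai} for pairs with a known separable covariance;
\item limit theorems with rates for particular models, including correlated OU and AR(1) processes \cite{DEV,EH};
\item approximate effective sample sizes, which begin with Bartlett \cite{Bartlett} and are widely used in applications \cite{ASN};
\item concentration inequalities for sample covariances, such as those of Basu and Michailidis \cite{BM} under a bound on the spectral density.
\end{enumerate}
The first two need a specified model, and the third carries no finite-sample guarantee. The fourth is closest to our work in its hypotheses, but its absolute constants are unspecified and it does not recover the classical quantiles.

We now fix notation. Let $X=(X_1,\dots,X_d)$ be a centered Gaussian element of $\cH^d$, where $\cH$ is a real separable Hilbert space. The main example is $\cH=L^2[0,T]$ or $\R^n$ with $X_i=U_i-\bar U_i$, where $U$ is a Gaussian process with constant mean and $\bar U$ is its time average. Define the scatter matrix and its mean by
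\[
Y_{ij}:=\ip{X_i}{X_j},\qquad \Sigma:=EY .
\]
We assume throughout that $\Sigma$ is nonsingular. When $d=2$ we put
\[
\rho:=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}},\quad c:=\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}},\quad z:=\artanh\rho,\quad \zeta:=\artanh c .
\]
The \emph{effective sample size} of $X$ is the largest number $\nu$ such that
\begin{equation}\label{nu}
\Var\Bigl(\sum_i\ip{X_i}{h_i}\Bigr)\le\frac1\nu\sum_{i,j}\Sigma_{ij}\ip{h_i}{h_j}\qquad\text{for all }h\in\cH^d .
\end{equation}
For $n$ IID observations with the sample mean removed, $\nu=n-1$. The value of $\nu$ is unchanged when $X$ is replaced by $XR$, with $R$ an invertible $d\times d$ matrix. If $R^\top\Sigma R=\nu I$, the covariance operator of $XR$ has norm one. It follows that $\nu$ can be read off from the function $\phi(S)=E\exp(-\frac12\tr SY)$ studied in \cite{ERZ}:
\[
\nu=\sup\{s:\phi(-s\Sigma^{-1})<\infty\}.
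\]

Our results, with the most important first, are as follows.
\begin{enumerate}
\item For every such pair with $\nu>3$, each tail of $z-\zeta$ is bounded by \eqref{G} after a shift of about $5/(2\nu)$ (Theorem~\ref{main}). Apart from the constant in the shift, IID samples show that this cannot be improved.
\item A similar bound holds for partial correlations among $d$ processes when $\nu>3d+4$. It loses $O(d)$ degrees of freedom, and has a larger shift and an exponentially small remainder (Theorem~\ref{partial}).
\item For separable covariances, which include all four examples of \cite{ERZ}, $|z-\zeta|$ is stochastically largest at $c=0$. The two-sided bound then holds with no shift, for every $\nu>1$ (Theorem~\ref{sep}).
\end{enumerate}
The computations of \cite{ERZ,Pillai} rest on rotation invariance, which a general pair does not have. Section~\ref{tools} develops two inequalities that use only homogeneity. Section~\ref{tails} applies them to $\rho$, Section~\ref{ex} gives examples, and Section~\ref{asy} treats long horizons.

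\section{Homogeneous functionals of Gaussian matrices}\label{tools}

Write $K$ for the covariance operator of $X$ on $\cH^d$. We shall work with the standardization
\begin{equation}\label{std}
K\le I,\qquad EY=\nu I .
\end{equation}
We first reduce to finite dimensions.

\begin{proposition}\label{approx}
If $X$ satisfies \eqref{std}, then $Y$ is the limit in law of the scatter matrices of Gaussian $N\times d$ matrices, $N\to\infty$, which satisfy \eqref{std} with the same $\nu$ and have nonsingular covariance.
\end{proposition}

\begin{proof}
We may enlarge $\cH$ and suppose it infinite-dimensional. Let $P_N$ project onto the first $N$ vectors of an orthonormal basis. The mean scatter matrix of $P_NX$ is $\nu I-E_N$, where $0\le E_N\le\nu I$ and $E_N\to0$. For $N>\nu$ put $\eta=\nu/N$ and $C_N=(\eta\nu I+(1-\eta)E_N)/N$, so that $0<C_N\le\eta I$. Let $\xi$ be an independent standard Gaussian $N\times d$ matrix. Then $\sqrt{1-\eta}\,P_NX+\xi C_N^{1/2}$ satisfies \eqref{std} and has nonsingular covariance. It converges to $X$ in $L^2$ because $N\tr C_N\to0$.
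\end{proof}

An upper bound for the probability that $Y$ lies in an open set therefore need only be proved in the following setting, which we keep for the rest of this section. The matrix $X$ is $N\times d$ with $N\ge d+4$, and $0<K\le I$. Matrices carry the Frobenius inner product, $Y=X^\top X$, and we identify quadratic forms with symmetric operators.

Let $\Omega$ be the connected open set of matrices of rank $d$. We use the Gaussian integration by parts formula
\begin{equation}\label{ibp}
E\ip{X}{V(X)}=E\tr\bigl(K\,DV(X)\bigr)
\end{equation}
for locally Lipschitz vector fields $V$ on $\Omega$ with $|V|+\|DV\|=O\bigl((1+|X|)^4(1+\tr Y^{-1})\bigr)$. It is valid because almost every line in a given direction lies in $\Omega$, and $E(\tr Y^{-1})^2<\infty$. The latter holds for a standard Gaussian matrix, whose density dominates a multiple of the density of $X$.

Our first tool bounds the rate of decay of a tail.

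\begin{proposition}\label{decay}
Let $L$ be smooth on $\Omega$ and homogeneous of degree $0$. Put $g=\nabla L$, $k=Kg$, $\gamma=\ip kg$ and
\begin{equation}\label{W}
W:=-\frac{\tr(KD^2L)}{\gamma}+\frac{2D^2L(k,k)}{\gamma^2}.
\end{equation}
Suppose that on $\{L>\kappa\}$ we have $\tr Y^{-1}=O(|g|^2)$, $\|D^2L\|=O(\tr Y^{-1})$ and $W\ge\psi(L-\kappa)$. Here $\psi$ is continuous and $m(x):=\exp(-\int_0^x\psi)$ is integrable on $(0,\infty)$. Then for $x\ge0$
\[
P(L>\kappa+x)\le P(L>\kappa)\,\frac{\int_x^\infty m}{\int_0^\infty m}.
\]
\end{proposition}

\begin{proof}
Apply \eqref{ibp} to $V=f(L)g/\gamma$, with $f$ smooth and compactly supported in $(\kappa,\infty)$. Homogeneity gives $\ip Xg=0$, and $\nabla\gamma=2(D^2L)k$. Hence $Ef'(L)=E[f(L)W]$. Since $W$ is bounded on $\{L>\kappa\}$, the law of $L$ has an absolutely continuous density $p$ on $(\kappa,\infty)$, with $-p'(s)=p(s)E[W\mid L=s]$. Thus $p(\kappa+x)/m(x)$ is nonincreasing, which implies the claim.
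\end{proof}

Our second tool locates the median.

\begin{proposition}\label{median}
Let $\Phi\not\equiv0$ be real-analytic on $\Omega$ and homogeneous of degree $2$, with $|\nabla\Phi|=O(|X|)$ and $\|D^2\Phi\|=O(|X|^2\tr Y^{-1})$. Suppose that $\tr(K'D^2\Phi)\le0$ on $\Omega$ for every operator $K'$ such that
\begin{equation}\label{Kp}
0\le K'\le K,\qquad \tr(K-K')\le1 .
\end{equation}
Then $P(\Phi>0)\le\frac12$.
\end{proposition}

\begin{proof}
For $y\in\R$ and $v>0$ let $F(y,v)=\int_0^\infty e^{-2|y|s-vs^2}ds$. Integrating the $s$-derivatives of $e^{-2|y|s-vs^2}$ and of $se^{-2|y|s-vs^2}$ over $(0,\infty)$ gives, for $y\ne0$,
\begin{equation}\label{F}
2yF-vF_y=\sgn y,\qquad |vF_y|\le1,\qquad 0\le-2vF_v\le F .
\end{equation}
Put $k=K\nabla\Phi$ and $\Gamma=\ip k{\nabla\Phi}$. Almost surely $\Phi\neq0$, and then $\Gamma>0$ because $\ip X{\nabla\Phi}=2\Phi$. Fix $\eta>0$, evaluate $F$ and its derivatives at $(\Phi,\Gamma+\eta)$, and apply \eqref{ibp} to $V=F\nabla\Phi$. This yields
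\[
E[2\Phi F-\Gamma F_y]=E\bigl[F\tr(K'D^2\Phi)\bigr],\qquad K'=K-\theta\,\frac{k\otimes k}{\Gamma},
\]
where $\theta=-2\Gamma F_v/F\in[0,1]$. By Cauchy--Schwarz, $k\otimes k/\Gamma\le K$. Also $|k|^2\le\Gamma$, since $K^2\le K$. So $K'$ satisfies \eqref{Kp}, and the right side is nonpositive. By \eqref{F} the left side equals $E[\sgn\Phi+\eta F_y]$, and $|\eta F_y|\le\eta/(\Gamma+\eta)$. Letting $\eta\downarrow0$ gives $E\sgn\Phi\le0$.
\end{proof}

\begin{remark}
The identity behind Proposition~\ref{decay} is the standard density formula of Malliavin calculus \cite[Section 2.1]{Nualart}; see \cite{NV} for tail bounds from a related formula. The function $F$ solves Stein's equation \cite{Stein} for the sign function. What makes Proposition~\ref{median} work is that we give $F$ the random variance $\Gamma$, at the cost of only a rank-one change in $K$.
\end{remark}

\section{Bounding the tails of $\rho$}\label{tails}

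For $\nu>3$ define
\[
\kappa_\nu:=\log\frac{\nu}{\sqrt{(\nu-2)(\nu-3)}} .
\]

\begin{theorem}\label{main}
Let $(X_1,X_2)$ be a centered Gaussian pair with nonsingular $\Sigma$ and effective sample size $\nu>3$. Then for either sign and every $x\ge0$,
\begin{equation}\label{eq:main}
P\bigl(\pm(z-\zeta)>x+\kappa_\nu\bigr)\le G_\nu(x).
\end{equation}
\end{theorem}

\begin{proof}
(i) \emph{Removing $c$.} Replacing $X_2$ by $-X_2$ exchanges the two signs, so we treat the upper tail. If $A$ is a positive-definite $2\times2$ matrix with correlation $r$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{var}
e^{\artanh r}=\min_{v_1v_2=1}\frac{v\cdot Av}{2\sqrt{\det A}} .
\end{equation}
Let $v$ attain the minimum for $A=\Sigma$. Choose $R$ with first column proportional to $v$ and with $R^\top\Sigma R=\nu I$. Then $XR$ satisfies \eqref{std}, and its scatter matrix $Y'$ obeys
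\begin{equation}\label{red}
e^{z-\zeta}\le\frac{v\cdot Yv}{v\cdot\Sigma v}\sqrt{\frac{\det\Sigma}{\det Y}}=\frac{Y'_{11}}{\sqrt{\det Y'}}
\end{equation}
whenever $\det Y>0$. Write $\kappa=\kappa_\nu$. It is enough to prove, under \eqref{std}, that
\begin{equation}\label{goal}
P\bigl(Y_{11}>e^{\kappa+x}\sqrt{\det Y}\bigr)\le G_\nu(x),
\end{equation}
since letting $x\to\infty$ also shows that $\det Y>0$ almost surely. The event in \eqref{goal} is open, so we may work in the setting of Section~\ref{tools}. Put
\[
\Delta=\sqrt{\det Y},\qquad L=\log(Y_{11}/\Delta).
\]

\noindent(ii) \emph{Derivatives.} Apply Gram--Schmidt to the columns of $X$. This gives orthonormal vectors $e_i=Xp_i$, where $p_1=(Y_{11}^{-1/2},0)^\top$ and $p_1p_1^\top+p_2p_2^\top=Y^{-1}$. For an increment $H$ write $h_i=Hp_i$ and $h_{ij}=\ip{h_i}{e_j}$. Replacing $X$ by $X+H$ multiplies $Y_{11}$ by $|e_1+h_1|^2$, and multiplies $\det Y$ by
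\[
|e_1+h_1|^2|e_2+h_2|^2-\ip{e_1+h_1}{e_2+h_2}^2 .
\]
Introduce the matrices
\[
g=e_1p_1^\top-e_2p_2^\top,\qquad w=e_1p_1^\top+e_2p_2^\top,\qquad u=e_2p_1^\top+e_1p_2^\top .
\]
Their inner products with $H$ are $h_{11}-h_{22}$, $h_{11}+h_{22}$ and $h_{12}+h_{21}$, respectively. Each has squared norm $\tr Y^{-1}$, and $\ip gu=0$. Let $Q(H,H)=|h_1|^2-|h_2|^2$. Expanding to second order, we find $\nabla L=g$, $\nabla\Delta=\Delta w$, and
\begin{align}
D^2L(H,H)&=Q(H,H)-2\ip gH\ip wH+\ip uH^2,\label{D2L}\\
D^2\Delta(H,H)&=\Delta\bigl\{|h_1|^2+|h_2|^2-\ip gH^2-\ip uH^2\bigr\}.\label{D2D}
\end{align}
By \eqref{std}, the trace of $K$ against the form $H\mapsto|Hp|^2$ equals $\nu|p|^2$ for every $p\in\R^2$.

\medskip\noindent(iii) \emph{The rate of decay.} The growth conditions of Proposition~\ref{decay} follow from (ii). Both $L$ and $W$ are homogeneous of degree $0$, so in bounding $W$ we may assume that $\tr Y^{-1}=1$. Put
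\[
\alpha=|p_1|^2,\qquad\beta=|p_2|^2=1-\alpha,\qquad\tau=\beta-\alpha,\qquad\omega=p_1\cdot p_2 .
\]
Then $|g|=|u|=1$, $\ip gw=-\tau$ and $0<\gamma\le1$. Substituting \eqref{D2L} into \eqref{W} gives
\begin{equation}\label{gW}
\gamma W=\nu\tau-\ip{Ku}u-2\ip wk+\frac2\gamma\bigl\{Q(k,k)+\ip uk^2\bigr\}.
\end{equation}
Since $gp_1=\alpha e_1-\omega e_2$ and $gp_2=\omega e_1-\beta e_2$, we have
\[
Q(g,H)=\tfrac12\ip wH-\tfrac\tau2\ip gH-\omega\ip uH .
\]
Decompose $k=\gamma g+k_0$ with $k_0\perp g$. The last identity gives
\[
Q(k,k)=\gamma\ip wk-2\gamma\omega\ip uk+Q(k_0,k_0).
\]
The terms in $\ip wk$ therefore cancel in \eqref{gW}, and
\begin{equation}\label{gW2}
\gamma W\ge\nu\tau-\ip{Ku}u-4\omega\ip uk+\frac2\gamma\,Q(k_0,k_0).
\end{equation}

We now use $K\le I$ twice. First, $|k_0|^2=|k|^2-\gamma^2\le\gamma(1-\gamma)$, so $Q(k_0,k_0)\ge-\beta\gamma(1-\gamma)$. Second, testing $I-K\ge0$ on $u+2\omega g$ gives
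\[
\ip{Ku}u+4\omega\ip uk\le1+4\omega^2(1-\gamma).
\]
Hence \eqref{gW2} implies
\begin{equation}\label{gW3}
\gamma W\ge\nu\tau-1-(1-\gamma)(1+\tau+4\omega^2).
\end{equation}

Let $\tau_0=\tanh L$. We have $Y_{11}=1/\alpha$ and $\det Y=1/(\alpha\beta-\omega^2)$, so $e^{2L}=(\alpha\beta-\omega^2)/\alpha^2$ and
\[
\tau-\tau_0=\frac{2\alpha\omega^2}{\alpha-\omega^2}\ge2\omega^2 .
\]
As $\nu>3$, it follows that $(\nu-1)(\tau-\tau_0)\ge4\omega^2$. So \eqref{gW3} gives
\[
\gamma W\ge\nu\tau_0-1-(1-\gamma)(1+\tau_0).
\]
Now $e^{2\kappa}\ge(\nu+1)/(\nu-3)$, which says that $\tanh\kappa\ge2/(\nu-1)$. On $\{L>\kappa\}$ we thus have $1+\tau_0\le\nu\tau_0-1$, and hence $W\ge\nu\tau_0-1$. On the same set,
\[
\tau_0-\tanh(L-\kappa)=\frac{(1-\tau_0^2)\tanh\kappa}{1-\tau_0\tanh\kappa}\ge\frac{1-\tau_0}{\nu-1}.
\]
Therefore $W\ge(\nu-1)\tanh(L-\kappa)$, and Proposition~\ref{decay} gives
\begin{equation}\label{half}
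P(L>\kappa+x)\le2P(L>\kappa)\,G_\nu(x).
\end{equation}

\noindent(iv) \emph{The median.} Let $\Phi=Y_{11}-e^\kappa\Delta$, so that $\{\Phi>0\}=\{L>\kappa\}$. The growth conditions of Proposition~\ref{median} hold by \eqref{D2D} and $|\nabla\Delta|=|X|$. Let $\mu_1\ge\mu_2$ be the eigenvalues of $Y^{-1}$. The form $|h_1|^2+|h_2|^2$ has operator norm $\mu_1$. So for $K'$ as in \eqref{Kp}, its trace against $K'$ is at least $\nu(\mu_1+\mu_2)-\mu_1$. Each of $\ip{K'g}g$ and $\ip{K'u}u$ is at most $\mu_1+\mu_2$. By \eqref{D2D},
\begin{align*}
\tr(K'D^2\Phi)&\le2\nu-e^\kappa\Delta\bigl\{(\nu-3)\mu_1+(\nu-2)\mu_2\bigr\}\\
&\le2\nu-2e^\kappa\sqrt{(\nu-2)(\nu-3)}=0,
\end{align*}
because $\Delta^2\mu_1\mu_2=1$. Thus $P(L>\kappa)\le\frac12$, and \eqref{half} gives \eqref{goal}.
\end{proof}

\begin{remark}\label{CI}
Both $\kappa_\nu$ and $G_\nu(x)$, $x\ge0$, are nonincreasing in $\nu$. So $\nu$ may be replaced in \eqref{eq:main} by any lower bound greater than $3$. If $2G_\nu(x)=\varepsilon$, the interval with endpoints $\tanh(z\pm(x+\kappa_\nu))$ covers $c$ with probability at least $1-\varepsilon$. For example, $\nu=100$ and $\varepsilon=.05$ give $x\approx.198$ and $\kappa_\nu\approx.025$. The lower bound on $\nu$ must be known in advance; the theorem does not cover a value estimated from the same data.
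\end{remark}

We turn to partial correlations, for which the IID theory is in \cite{F24}. For $d\ge3$, let $z$ and $\zeta$ be the inverse hyperbolic tangents of the partial correlations of coordinates $1$ and $2$ given the others, computed from $Y$ and from $\Sigma$.

\begin{theorem}\label{partial}
Let $d\ge3$, and let $X$ be centered Gaussian with nonsingular $\Sigma$ and effective sample size $\nu$. Suppose that $\nu':=\nu-3d-3>1$. Then for either sign and every $x\ge0$,
\[
P\Bigl(\pm(z-\zeta)>x+\frac{3d}{\nu'-1}\Bigr)\le G_{\nu'}(x)+(2/3)^{\nu'} .
\]
\end{theorem}

\begin{proof}
(i) \emph{Reduction.} Again we treat the upper tail. Subtract from $X_1,X_2$ their population regressions on $X_3,\dots,X_d$. This makes $\Sigma$ block diagonal and leaves the $2\times2$ Schur complements $Y^*,\Sigma^*$ unchanged. Standardize the second block, and transform the first as in step (i) above. Then \eqref{std} holds, and by \eqref{red}
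\[
e^{2(z-\zeta)}\le\frac{(Y^*_{11})^2}{\det Y^*}=Y_{11}^*(Y^{-1})_{22}\le Y_{11}(Y^{-1})_{22}.
\]
We enlarge the last factor slightly, in order to control nearly collinear regressors. Let $\Theta$ be the diagonal matrix with $\Theta_{22}=1-(d-1)/\nu$ and all other diagonal entries $1/\nu$. Thus $\tr\Theta=1$ and $\Theta\ge I/\nu$. Put
\[
\alpha=1/Y_{11},\quad\beta_0=\tr(\Theta Y^{-1}),\quad\beta=\tr(\Theta Y^{-2})/\beta_0,\quad L=\tfrac12\log(\beta_0/\alpha),
\]
and
\[
a=\nu'-1=\nu-3d-4,\qquad b=\nu+2,\qquad\kappa=\tfrac12\log(b/a).
\]
Then $z-\zeta\le L-\frac12\log\Theta_{22}$, and $\kappa-\frac12\log\Theta_{22}\le(4d+5)/(2a)\le3d/a$. It suffices to bound $P(L>\kappa+x)$. The function $1/\beta_0$ extends continuously by zero to singular $Y$, so this event is open and we may work in the setting of Section~\ref{tools}.

Let $\mu_j$ be the eigenvalues of $Y^{-1}$. We have
\[
\beta_0(\beta-\beta_0)=\tr\bigl(\Theta(Y^{-1}-\beta_0I)^2\bigr)\ge\nu^{-1}\sum_j(\mu_j-\beta_0)^2 .
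\]
Summing the inequalities $\mu_j\le2\beta_0+(\mu_j-\beta_0)^2/(4\beta_0)$ gives
\begin{equation}\label{trace}
\beta\ge\beta_0,\qquad\tr Y^{-1}\le2d\beta_0+\tfrac\nu4(\beta-\beta_0).
\end{equation}

\noindent(ii) \emph{Derivatives.} Let $A=Y^{-1/2}\Theta Y^{-1/2}/\beta_0$, so that $\tr A=1$ and $\tr(AY^{-1})=\beta$. For an increment $H$ put $h=HY^{-1/2}$ and $J=Y^{-1/2}(X^\top H+H^\top X)Y^{-1/2}$. Replacing $X$ by $X+H$ multiplies $\beta_0$ by
\[
\tr\bigl(A(I+J+h^\top h)^{-1}\bigr)=1-\ell-Q_1+Q_2+O(|H|^3),
\]
where $\ell=\tr(AJ)$, $Q_1=\tr(Ah^\top h)$ and $Q_2=\tr(AJ^2)\ge\ell^2$. Writing $H_1$ for the first column of $H$, we obtain
\begin{align}
D^2L(H,H)&=\alpha|H_1|^2-2\alpha^2\ip{H_1}{X_1}^2-Q_1+Q_2-\tfrac12\ell^2,\label{p1}\\
D^2(1/\beta_0)(H,H)&=2(Q_1-Q_2+\ell^2)/\beta_0.\label{p2}
\end{align}
For standard Gaussian $H$ one has $EJ^2=(\tr Y^{-1})I+(d+2)Y^{-1}$. Hence
\begin{equation}\label{p3}
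\tr(KQ_1)=\nu\beta,\qquad\|Q_1\|\le\beta,\qquad\tr Q_2=\tr Y^{-1}+(d+2)\beta .
\end{equation}
The gradient of $L$ is $g=g_1-g_2$, where $g_1=\alpha(X_1,0,\dots,0)$ and $g_2=XY^{-1}\Theta Y^{-1}/\beta_0$. Here $|g_1|^2=\alpha$, $|g_2|^2=\tr(A^2Y^{-1})\le\beta$ and $\ip{g_1}{g_2}=\alpha\Theta_{11}(Y^{-1})_{11}/\beta_0\ge0$. Therefore $\gamma\le\alpha+\beta$.

We also have $\ip g{XY^{-1}}=\alpha-\beta$ and $|XY^{-1}|^2=\tr Y^{-1}\le\nu\beta_0$. On $\{L>\kappa\}$ we have $\beta-\alpha\ge(1-a/b)\beta_0$, so $\tr Y^{-1}=O(|g|^2)$ there. The other growth conditions needed below follow from \eqref{p1}--\eqref{p3} and $\beta\le\tr Y^{-1}\le\nu\beta_0$.

\medskip\noindent(iii) \emph{The rate of decay.} By \eqref{p1} and \eqref{p3}, $D^2L\ge-(\alpha+\beta)I$ and $\tr(KD^2L)\le\nu(\alpha-\beta)+\tr Q_2$. Using $|k|^2\le\gamma$ and then \eqref{trace},
\[
\gamma W\ge(\nu-d-4)\beta-b\alpha-\tr Y^{-1}\ge a\beta_0-b\alpha+\tfrac34a(\beta-\beta_0).
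\]
If $L=\kappa+s$ with $s>0$, then
\[
\frac{a\beta_0-b\alpha}{\alpha+\beta_0}=\frac{b(e^{2s}-1)}{(b/a)e^{2s}+1}\ge a\tanh s .
\]
Since $\gamma\le\alpha+\beta$, it follows that $W\ge\psi(s):=a\min(\tanh s,3/4)$.

\medskip\noindent(iv) \emph{The median and the conclusion.} Take $\Phi=Y_{11}-e^{2\kappa}/\beta_0$. For $K'$ as in \eqref{Kp}, formulas \eqref{trace}, \eqref{p2} and \eqref{p3} give
\[
\tfrac12\tr(K'D^2\Phi)\le\nu-\frac{e^{2\kappa}}{\beta_0}\bigl\{(\nu-1)\beta-\tr Q_2\bigr\}\le\nu-e^{2\kappa}a<0 .
\]
By Propositions \ref{decay} and \ref{median}, $P(L>\kappa+x)\le\frac12\int_x^\infty m\big/\int_0^\infty m$. Letting $x\to\infty$ shows that the original $Y$ is almost surely nonsingular.

Let $x_1=\artanh(3/4)$. Then $m\ge\cosh^{-a}$, with equality on $[0,x_1]$. As $\psi$ is nondecreasing, $\int_{x_1}^\infty m\le m(x_1)\int_0^\infty m$. Hence
\[
P(L>\kappa+x)\le G_{\nu'}(x)+\tfrac12(7/16)^{a/2}\le G_{\nu'}(x)+(2/3)^{\nu'} .\qedhere
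\]
\end{proof}

Finally, call the covariance of $X$ \emph{separable} if
\[
\Cov\bigl(\ip{X_i}h,\ip{X_j}{h'}\bigr)=C_{ij}\ip{\Lambda h}{h'}
\]
for a positive-definite matrix $C$ and a covariance operator $\Lambda$ on $\cH$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Lambda$, then $\nu=\sum_j\lambda_j/\lambda_1$. This is the effective rank of $\Lambda$ in the sense of \cite{KL}.

\begin{theorem}\label{sep}
Let $d=2$, and let the covariance be separable with $\nu>1$. For fixed $\Lambda$ and $x\ge0$, the probability $P_c(|z-\zeta|>x)$ is nonincreasing in $|c|$, and
\[
P_c(|z-\zeta|>x)\le P_0(|z|>x)\le2G_\nu(x).
\]
\end{theorem}

\begin{proof}
(i) We may take $C$ to be a correlation matrix and write $X=X^0C^{1/2}$, where $X^0$ has independent components. The law of its scatter matrix $Y^0$ is rotation invariant, as in \cite[Section 4]{ERZ}. So $Y^0/\sqrt{\det Y^0}$ has trace $2\cosh\delta$ and off-diagonal entry $\sinh\delta\sin\theta$, with $\theta$ uniform and independent of $\delta\ge0$. Since $Y_{12}=Y^0_{12}+\frac c2\tr Y^0$ and $\det Y=(1-c^2)\det Y^0$, we get
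\[
\sinh z=\sinh\zeta\cosh\delta+\cosh\zeta\sinh\delta\sin\theta ,
\]
a representation also found in \cite[Theorem 9]{Pillai}. If $\delta\le x$, then $|z-\zeta|\le x$. If $\delta>x$, then $|z-\zeta|\le x$ exactly when
\[
\Bigl|\sin\theta+c\,\frac{\cosh\delta-\cosh x}{\sinh\delta}\Bigr|\le\frac{\sinh x}{\sinh\delta}.
\]
This confines $\sin\theta$ to an interval whose length does not depend on $c$. The interval lies in $(-1,1)$, because $\cosh\delta-e^{-x}<\sinh\delta$. The density of $\sin\theta$ is even and convex there, so the probability of the interval is nondecreasing in $|c|$.

\medskip\noindent(ii) Now let $c=0$, $\lambda_1=1$ and $s=\sinh x$. Condition on $X_2$ and put $v=\Lambda^{1/2}X_2/|X_2|$. The event $|z|>x$ is the event that the quadratic form
\[
(1+s^2)\,v\otimes v-s^2\Lambda
\]
is positive at a standard Gaussian sequence. Since $v\otimes v\le\Lambda$, this operator has at most one positive eigenvalue, which is at most $1$. By interlacing, its $j$th most negative eigenvalue is at most $-s^2\lambda_{j+1}$. Hence, with $\xi_j$ IID standard Gaussian,
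\[
P_0(|z|>x)\le P\Bigl(\xi_1^2>s^2\sum_{j\ge2}\lambda_j\xi_j^2\Bigr).
\]
The function $P(\xi_1^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2\theta)}d\theta$ is a mixture of exponentials. Moreover $\prod_{j\ge2}(1+t\lambda_j)^{-1/2}\le(1+t)^{-(\nu-1)/2}$ for $t\ge0$. So the last probability is at most $P(\xi_1^2>s^2\chi^2_{\nu-1})=2G_\nu(x)$.
\end{proof}

\begin{remark}
The last step is a comparison of the type introduced by H\'ajek \cite{Hajek}. For IID pairs, the statistic $\sqrt{\nu-1}\sinh(z-\zeta)$ was proposed as an approximate Student variable in \cite{Sam,Kraemer}. Theorem~\ref{sep} shows that the two-sided approximation is conservative for every separable Gaussian pair with $\nu>1$. We do not know whether the two-sided bound holds without a shift for all pairs.
\end{remark}

\section{Examples}\label{ex}

\subsection{IID pairs}

Take $\nu+1$ IID Gaussian pairs, where $\nu\ge4$ is an integer. When $c=0$ we have $P(z>x)=G_\nu(x)$, so Theorem~\ref{sep} holds with equality. Letting $x\to\infty$ shows that no finite shift would allow a larger index on the right of \eqref{eq:main}.

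The shift cannot be dropped from \eqref{eq:main}. Bartlett's decomposition of $Y$ gives $\sinh z=(\chi_\nu\sinh\zeta+\xi)/\chi_{\nu-1}$, where $\xi$ is standard Gaussian and the three variables are independent. As $c\uparrow1$, $z-\zeta$ converges in law to $\log(\chi_\nu/\chi_{\nu-1})$. The median of a beta law with parameters $p>q>1$ is at least its mean \cite{GM}, so the median of $\chi_\nu^2/\chi_{\nu-1}^2$ is at least $\nu/(\nu-1)$. Taking $x=0$, we see that any valid shift is at least
\[
\frac12\log\frac\nu{\nu-1}>\frac1{2\nu}.
\]

\subsection{Correlated Brownian motions and bridges}

For centered Wiener paths on $[0,1]$ we have $\lambda_j=(\pi j)^{-2}$, so $\nu=\pi^2/6$. For centered bridges each $(2\pi j)^{-2}$ occurs twice, so $\nu=\pi^2/3$. The first inequality of Theorem~\ref{sep} is the informative one here. It says that
\[
\Bigl|\frac{\rho-c}{1-c\rho}\Bigr|=\tanh|z-\zeta|
\]
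is stochastically no larger than $|\rho|$ is at $c=0$. The even moments tabulated in \cite{ERZ} for independent paths therefore bound those of this error for every $c$. For instance, its second moment is at most $.240522$ for Wiener paths and $.149001$ for bridges, to six decimals.

Likewise, let $q$ be the $(1-\varepsilon)$-quantile of the absolute value of Yule's nonsense correlation. For correlated Wiener paths, the interval with endpoints $(\rho\pm q)/(1\pm q\rho)$ covers $c$ with probability at least $1-\varepsilon$, with equality at $c=0$.

\subsection{Stationary processes}

Let $U$ be a bivariate stationary Gaussian process, continuous in mean square. Suppose that $C=\Cov(U_0)$ is nonsingular, with correlation $\tanh\zeta_0$. Let $M$ satisfy
\begin{equation}\label{M}
\Var\int_0^Th\cdot U\,dt\le M\int_0^Th\cdot Ch\,dt\qquad\text{for all }h\in L^2([0,T];\R^2).
\end{equation}
This holds if the spectral density $f$ satisfies $2\pi f\le MC$. By Schur's test it always holds with $M=\int_{-T}^T\|C^{-1/2}\Cov(U_t,U_0)C^{-1/2}\|\,dt$, which allows long memory. In discrete time, $T$ is the number of observations and the integrals become sums.

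\begin{corollary}\label{stat}
If \eqref{M} holds and $\nu_0:=T/M-1>3$, then for either sign and every $x\ge0$,
\[
P\Bigl(\pm(z-\zeta_0)>x+\kappa_{\nu_0}+\frac1{2\nu_0}\Bigr)\le G_{\nu_0}(x).
\]
\end{corollary}

\begin{proof}
We have $\Sigma=TC-T\Cov(\bar U)$, so \eqref{M} with constant $h$ gives $(T-M)C\le\Sigma\le TC$. Centering is an orthogonal projection, so \eqref{nu} and \eqref{M} give $\nu\ge\nu_0$. Let $l_1\ge l_2$ be the eigenvalues of $C^{-1}\Sigma$. The inequality in \eqref{red}, applied to $\Sigma$ and $C$ and with both signs, shows that $|\zeta-\zeta_0|\le\frac12\log(l_1/l_2)\le1/(2\nu_0)$. Now use Theorem~\ref{main} and Remark~\ref{CI}.
\end{proof}

The choice $U_2(t)=U_1(t+s)$ is allowed, so the corollary also covers lagged autocorrelations of a single series.

\subsection{Coupled Ornstein--Uhlenbeck processes}

Let $U$ be a stationary solution of $dU=BU\,dt+\sigma\,d\mathsf W$, where $\mathsf W$ is a planar Wiener process, $B$ is any stable matrix and $\sigma$ is invertible. The covariance is in general not separable. Choose $r>0$ with $\sigma\sigma^\top\ge2rC$. From $BC+CB^\top=-\sigma\sigma^\top$ we get $\|C^{-1/2}e^{tB}C^{1/2}\|\le e^{-rt}$ for $t\ge0$, so we may take $M=2/r$. Corollary~\ref{stat} then applies with $\nu_0=rT/2-1$ whenever $rT>8$.

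Our bounds are sharp over all models with a given $\nu$, but need not be sharp for a particular model. For two independent OU processes with rate $r$, Bartlett's asymptotic variance of $\sqrt T\rho$ is $\int e^{-2r|t|}dt=1/r$.\footnote{Theorem 4 in the arXiv version of \cite{ERZ} states $1/(2r)$; Table 2 there agrees with $1/r$.} For large $T$ our interval is thus wider by a factor $\sqrt2$ than the asymptotic interval for that model.

\section{Asymptotics as $T\to\infty$}\label{asy}

We return to the question of which Gaussian pairs make $\rho$ usable. Consider any family of centered Gaussian pairs indexed by $T$, each with nonsingular $\Sigma$, and write $\rho(T)$, $\nu(T)$ and so on.

\begin{theorem}
\emph{(i)} If $\nu(T)\to\infty$, then $\rho(T)-c(T)\to0$ in $L^2$, and for every $y>0$
\[
\limsup_{T\to\infty}P\bigl(\sqrt{\nu(T)}\,|z(T)-\zeta(T)|>y\bigr)\le P(|\xi|>y),
\]
where $\xi$ is standard Gaussian.

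\emph{(ii)} If the two paths are independent and identically distributed, then
\[
(\nu+2)^{-2}\le E\rho^2\le\nu^{-1}.
\]
In that case $\rho(T)\to0$ in probability if and only if $\nu(T)\to\infty$.
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{main} with $x=y/\sqrt\nu-\kappa_\nu$, and note that $\sqrt{\nu-1}\sinh x\to y$. This proves the bound. Convergence in $L^2$ follows because $|\rho-c|\le\min(2,|z-\zeta|)$.

(ii) The upper bound is trivial if $\nu=1$. Otherwise Theorem~\ref{sep} dominates $\rho^2$ by a beta variable with parameters $\frac12$ and $\frac{\nu-1}2$, whose mean is $1/\nu$. For the lower bound take $\lambda_1=1$ and put $Z=\sum_j\lambda_j\xi_j^2$. Independence, symmetry and the Cauchy--Schwarz inequality give
\[
E\rho^2=\sum_j\bigl(E[\lambda_j\xi_j^2/Z]\bigr)^2\ge\bigl(E[\xi_1^2/Z]\bigr)^2\ge\bigl(E[\xi_1^2Z]\bigr)^{-2}=(\nu+2)^{-2}.\qedhere
\]
\end{proof}

For Wiener paths, scaling gives $\nu(T)=\pi^2/6$ for every $T$. A longer record adds nothing to the effective sample size, which is why Yule's correlation does not concentrate.

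\end{document}
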